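# Sharp Eigenvalue-Ratio Bounds and Gap Closing for Gaussian Kernel Spectral Embedding of Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the ratios $\rho_N=\gamma_N/\gamma_{N+1}$ of consecutive eigenvalues of a Gaussian kernel operator. For their SPASE method, Hu, Ding and Kang suggest taking as embedding dimension the last index at which such a ratio exceeds a fixed threshold. We ask whether the population spectrum has such a last index, and we answer this for every bounded signal observed in isotropic Gaussian noise. With bandwidth $h$ and noise level $\sigma$, every ratio satisfies $\rho_N+\rho_N^{-1}\le 2+h/(2\sigma^2)$, and only pure noise attains the bound. If the signal is constant or the data are one-dimensional, the ratios approach this bound infinitely often. In every other case they converge to one, whatever the geometry of the signal. We also show that, for any data set, a large $N$th ratio forces a weighted clustering around $N$ centers, with a constant that does not depend on $N$. The proofs rest on a sum rule for the Gaussian kernel.

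## 1 Introduction

Kernel spectral embedding is a standard way to extract nonlinear features from noisy data. One forms an affinity matrix and represents each observation by its entries in the leading eigenvectors. How many eigenvectors to keep is usually decided by looking for a gap in the spectrum. The eigenvalues of a Gaussian kernel decay quickly, so gaps are naturally measured by ratios.

Hu, Ding and Kang [10] consider signals on a manifold that are sparse in a known basis and are observed in high-dimensional noise. Their method, SPASE, keeps the coordinates of large empirical energy and applies a Gaussian kernel embedding to them. Their Algorithm S.2, adapted from [5], then selects the *last* index at which the ratio of consecutive eigenvalues exceeds $\alpha=1.05$. Their theory shows that the eigenvalues converge to those of an integral operator, but it does not treat this rule.

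Because the rule asks for the last gap, it depends on the whole tail of the spectrum. It has a finite population target only if the gaps eventually close, and in the two most familiar examples they do not. For a Gaussian distribution the same ratio recurs infinitely often. For the uniform distribution on a sphere the ratios are unbounded. This suggests the following question.

> For which signals does the eigenvalue-ratio rule stop, and what does a large ratio say about the data?

We study the question for the projected observations, under the model

$$y=s+\sigma\xi\in\mathbb R^k,\qquad \xi\sim\mathcal N(0,I_k), \tag{1.1}$$

where $k$ is the number of retained coordinates and $s$ is the projected signal. Section 1.1 reviews earlier work and Section 1.2 describes our results.

### 1.1 Some Related Works

The Gaussian kernel spectrum is explicit for Gaussian distributions [17, §4.3.1] and for spheres [13]. Shi, Belkin and Yu [20] extend the Gaussian picture to well separated mixtures. For general distributions, the literature concerns the size of the eigenvalues. It includes Widom's logarithmic asymptotics [23], the decay bounds in [1, 2], and the effective dimension bounds in [11]. Such estimates leave factors that grow with the index, so they do not decide whether a ratio exceeds $1.05$. Perturbation results [4, 10, 19, 21] compare empirical and population eigenvalues and take the population spectrum as given.

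For differential operators, bounds on consecutive eigenvalues go back to Payne, Pólya and Weinberger [15]. Harrell and Stubbe [7] derive such bounds from commutator sum rules; see [22] for recent developments. We borrow from this literature the device of summing over the first $N$ eigenfunctions, so that the terms of the wrong sign cancel. The Gaussian kernel operator is also the Kac transfer operator of statistical mechanics, where the first ratio $\rho_1$ has been studied extensively [8].

That nonperiodic classical motion prevents a spectrum from clustering is an idea of Helton [9]. The closest analogue of our gap closing theorem that we know is the refined Weyl law of Doll, Gannot and Wunsch [6], for harmonic oscillators perturbed by smooth homogeneous symbols. In our problem the relevant operator is the logarithm of the kernel operator, which has no explicit symbol, and the effective perturbation is only Lipschitz. We use a trace argument instead, modeled on the way an edge current rules out a spectral gap in the quantum Hall effect [12].

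Finally, gaps among the small eigenvalues of a normalized graph Laplacian are known to produce clusters of low conductance; see [16] and its references. Our clustering inequality concerns Euclidean cost and applies anywhere in the spectrum. Its centers are drawn by volume sampling [3], and the rounding step is a simple case of a coupling for determinantal processes [14].

### 1.2 An Overview of Main Results and Contributions

We prove three results, which to our knowledge are new.

First, Theorem 3.2 holds for any distribution with a finite second moment, and hence for any finite data set. It shows that a suitably weighted $N$-means cost is at most $h/(\rho_N-\rho_N^{-1})$ per direction. On a noiseless manifold, it implies that the ratios grow at most polynomially.

Second, Theorem 3.5 shows that under (1.1) no signal can produce a ratio as large as the one produced by pure noise. The bound holds at every index and is sharp.

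Third, Theorem 3.7 answers the stopping question under (1.1). The limit superior of the ratios takes one of two values. It is the pure-noise value if $k=1$ or the signal is constant, and it is one otherwise. No smoothness or genericity of the signal is needed. Corollary 3.8 deduces that a restricted form of the empirical rule is consistent.

### 1.3 Organization and Notations

Section 2 defines the rule and its population version. Section 3 states the results. Appendix A contains the proofs, and Appendix B lists the known facts that they use.

**Conventions.** The letters $C$ and $c$ denote positive constants that may vary between occurrences. We write $|x|$ for the Euclidean norm. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We write $[Y,Y']=YY'-Y'Y$, and $u\sim v$ means $u/v\to1$.

## 2 Methodology

### 2.1 The Eigenvalue-Ratio Rule

Let $y_1,\dots,y_n\in\mathbb R^k$ be the projected observations and let $h_n>0$ be a bandwidth. Denote by $\lambda_1\ge\dots\ge\lambda_n$ the eigenvalues of the matrix with entries $n^{-1}\exp(-|y_i-y_j|^2/h_n)$. For a threshold $\alpha>1$, the rule of [10] returns

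$$\widehat{\mathsf d}=\max\big(\{i<n:\lambda_i>\alpha\lambda_{i+1}\}\cup\{1\}\big). \tag{2.1}$$

We also consider the version that searches only among eigenvalues well above the sampling error:

$$\widehat{\mathsf d}_{\rm res}=\max\big(\{i<n:\lambda_i>\alpha\lambda_{i+1},\ \lambda_i\ge n^{-1/3}\}\cup\{1\}\big). \tag{2.2}$$

### 2.2 The Population Version

Fix $h>0$ and put $\Phi(x,y)=\exp(-|x-y|^2/h)$. For a probability measure $\mu$ on $\mathbb R^k$, define

$$(\mathcal Kg)(x)=\int\Phi(x,y)g(y)\,\mu(dy),\qquad g\in L^2(\mu).$$

This operator is positive and has trace one. It is injective because the Fourier transform of a Gaussian has no zeros. Let $\gamma_1\ge\gamma_2\ge\dots>0$ be its eigenvalues, and let $\{\phi_i\}$ be a real orthonormal eigenbasis. We extend $\phi_i$ to $\mathbb R^k$ by $\phi_i=\gamma_i^{-1}\mathcal K\phi_i$. The extension is smooth and bounded, with bounded derivatives. Set

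$$\rho_N=\gamma_N/\gamma_{N+1},\qquad \mathsf d(\alpha)=\sup\big(\{N:\rho_N>\alpha\}\cup\{1\}\big).$$

We say that the population rule *stops* if $\mathsf d(\alpha)<\infty$. Taking $\mu$ to be the empirical measure of distinct observations, with $h=h_n$, recovers the matrix of Section 2.1.

## 3 Main Results

### 3.1 Notations and Assumptions

Throughout, $\mu$ has a finite second moment, and $N$ is smaller than the number of points in its support. Define the probability measure

$$\nu_N=\frac1N\sum_{i\le N}\phi_i^2\,\mu .$$

For an empirical measure, $\nu_N$ gives the $i$th observation the weight $|q_i|^2/N$, where $q_i\in\mathbb R^N$ is its spectral embedding in [10].

**Assumption 3.1.** The measure $\mu$ is the law of $y$ in (1.1), where $\sigma>0$ and $s$ is bounded and independent of $\xi$.

The model of [10] with Gaussian noise satisfies this assumption when the retained coordinates are fixed, or are chosen on a separate sample. Under Assumption 3.1 we define $\beta>0$ by

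$$\cosh\beta=1+\frac{h}{4\sigma^2}. \tag{3.1}$$

If $s$ is constant, every $\rho_N$ equals $1$ or $e^\beta$, and the value $e^\beta$ occurs infinitely often (Lemma B.1).

### 3.2 Clustering from a Large Ratio

Our first result does not require Assumption 3.1.

**Theorem 3.2 (Ratio and clustering).** *Draw $c_1,\dots,c_N$ with joint density $\det[\phi_i(c_l)]_{i,l\le N}^2/N!$ with respect to $\mu^{\otimes N}$. If $\rho_N>1$, then for every real matrix $T$ with $k$ columns,*

$$\mathbb E\int\min_{l\le N}|T(x-c_l)|^2\,\nu_N(dx)\le\frac{h\,\|T\|_2^2}{\rho_N-\rho_N^{-1}}. \tag{3.2}$$

*Equality holds when $N=1$ and $\mu=\mathcal N(0,\sigma^2I_k)$.*

**Remark 3.3.** For the SPASE matrix, let $T$ be the orthogonal projection onto the projected signal space, whose dimension is at most the dimension $r$ of the signal span. Then there are $N$ observations whose weighted cost in that space is at most $rh_n/(\rho_N-\rho_N^{-1})$, however many noise coordinates were retained. The theorem also covers degree-normalized kernel matrices, since such a normalization only reweights $\mu$. At $\rho_N=1.05$ the bound is about $10h$ per direction, and the Gaussian case shows that so small a ratio cannot guarantee much more.

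**Corollary 3.4.** *If $\mu$ has a bounded density on a compact $d$-dimensional $C^1$ submanifold, with $d\ge1$, then $\rho_N\le CN^{1+2/d}$.*

### 3.3 A Sharp Bound under Noise

**Theorem 3.5 (Ratio bound).** *Let $\mu$ have density $e^{-V}$, where $V\in C^2(\mathbb R^k)$ has a bounded Hessian. For every $N$ and every unit vector $v$,*

$$\rho_N+\rho_N^{-1}\le2+\frac h2\int\partial_v^2V\,d\nu_N. \tag{3.3}$$

*In particular, under Assumption 3.1,*

$$\rho_N+\rho_N^{-1}\le2+\frac h{2\sigma^2}-\frac{h}{2\sigma^4}\Big\|\int\operatorname{Cov}(s\mid y=x)\,\nu_N(dx)\Big\|. \tag{3.4}$$

*Hence $\rho_N\le e^\beta$ for all $N$, and all of these inequalities are strict unless $s$ is constant.*

**Remark 3.6.** Any ratio greater than one bounds the noise level without knowledge of the signal, since (3.4) gives $\sigma^2\le h/\{2(\rho_N+\rho_N^{-1}-2)\}$. A ratio close to $e^\beta$ also forces the signal to be nearly determined by the observation, on average under $\nu_N$.

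### 3.4 Closing of the Gaps

We now state the main result.

**Theorem 3.7 (Gap closing).** *Suppose Assumption 3.1 holds.*

1. *If $k=1$ or $s$ is constant, then $\limsup_{N\to\infty}\rho_N=e^\beta$.*
2. *If $k\ge2$ and $s$ is not constant, there is a constant $C$, depending on $k,h,\sigma$ and the law of $s$, such that*

$$\rho_N\le1+CN^{-1/(4k)}\qquad\text{for all }N.$$

*Consequently, for $1<\alpha<e^\beta$, the population rule stops if and only if $k\ge2$ and $s$ is not constant. For $\alpha\ge e^\beta$, no ratio exceeds $\alpha$.*

The default threshold $1.05$ is below $e^\beta$ as soon as $h\ge0.005\,\sigma^2$.

**Corollary 3.8 (Consistency).** *Suppose Assumption 3.1 holds. Let $y_1,\dots,y_n$ be i.i.d. from $\mu$, let $h_n-h=o_{\mathbb P}(n^{-1/3})$, and let $\alpha\in(1,e^\beta)$ differ from every $\rho_N$. If $k\ge2$ and $s$ is not constant, then $\mathbb P(\widehat{\mathsf d}_{\rm res}=\mathsf d(\alpha))\to1$. Otherwise $\widehat{\mathsf d}_{\rm res}\to\infty$ in probability.*

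**Remark 3.9.** The noise is essential in Theorem 3.7. On a sphere of radius $R$ in $\mathbb R^r$ with the uniform measure, the distinct eigenvalues are proportional to the Bessel values $I_{j+r/2-1}(2R^2/h)$, $j\ge0$ [13]. Their ratios are asymptotic to $jh/R^2$. In the vanishing-noise regime of [10, Theorem 3.8], each fixed eigenvalue converges to its clean counterpart. For such signals, therefore, $\widehat{\mathsf d}\to\infty$ in probability at every threshold. At fixed $k$ and any fixed $\sigma>0$, however, the population ratios tend to one.

**Remark 3.10.** We do not claim that the exponents in Corollary 3.4 and Theorem 3.7 are optimal, and we do not classify the noiseless manifolds on which the rule stops. In case 2 of Theorem 3.7, we do not determine the limit of the unrestricted rule (2.1), which also reads the smallest eigenvalues of the matrix.

## Appendix A. Technical Proofs

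Write

$$e_i=-\log\gamma_i\ge0,\qquad \omega_{ij}=e_j-e_i,\qquad Y_{ij}=\langle\phi_i,Y\phi_j\rangle_{L^2(\mu)}.$$

We identify a function with the operator of multiplication by it.

### A.1 Proofs for the Ratio Inequalities

Fix a unit vector $v$. Let $X$ be multiplication by $x_v=v\cdot x$, and let a prime denote $\partial_v$.

**Lemma A.1 (Sum rule).** *For every $\mu$ with a finite second moment,*

$$\sum_{i\le N<j}\sinh(\omega_{ij})X_{ij}^2\le\frac{hN}4. \tag{A.1}$$

*Proof.* Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Phi$, and write $\Phi_y=\Phi(\cdot,y)$. The functions

$$\psi_i=\sqrt{\gamma_i}\,\phi_i=\gamma_i^{-1/2}\int\Phi_y\,\phi_i(y)\,\mu(dy)$$

are orthonormal in $\mathcal H$. Differentiating the kernel gives $X\Phi_y=(y_v+\frac h2\partial_{y_v})\Phi_y$. Hence $X\Phi_y\in\mathcal H$, and

$$\langle X\Phi_y,X\Phi_u\rangle_{\mathcal H}=\Big(y_v+\frac h2\partial_{y_v}\Big)\big(y_v\Phi(y,u)\big)=\Big(y_vu_v+\frac h2\Big)\Phi(y,u).$$

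Integrating against $\gamma_i^{-1}\phi_i(y)\phi_i(u)\,\mu(dy)\mu(du)$, we obtain

$$\|X\psi_i\|_{\mathcal H}^2=\frac h2+\sum_j\frac{\gamma_j}{\gamma_i}X_{ij}^2.$$

By the reproducing property, $\langle X\psi_i,\psi_j\rangle_{\mathcal H}=(\gamma_i/\gamma_j)^{1/2}X_{ij}$. Bessel's inequality now gives

$$\sum_j\Big(\frac{\gamma_i}{\gamma_j}-\frac{\gamma_j}{\gamma_i}\Big)X_{ij}^2\le\frac h2,$$

and the series converges absolutely. Sum over $i\le N$. The terms with $j\le N$ cancel by antisymmetry, which leaves (A.1). ∎

**Proof of Theorem 3.2.** Put $\varphi=(\phi_1,\dots,\phi_N)^\top$ and $P(x,y)=\varphi(x)^\top\varphi(y)$. For a Borel set $U$, the matrix $\Gamma_U=\int_U\varphi\varphi^\top d\mu$ satisfies $0\preceq\Gamma_U\preceq I$. Its determinant is therefore at most its smallest eigenvalue. By Andréief's identity, whenever $P(x,x)>0$,

$$\mathbb P(c_1,\dots,c_N\in U)=\det\Gamma_U\le\frac{\varphi(x)^\top\Gamma_U\varphi(x)}{|\varphi(x)|^2}=\int_U\frac{P(x,y)^2}{P(x,x)}\,\mu(dy).$$

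Take $U=\{y:|T(x-y)|^2>t\}$ and integrate over $t>0$. Then integrate against $\nu_N(dx)=N^{-1}P(x,x)\mu(dx)$. This bounds the left side of (3.2) by

$$\frac1N\iint|T(x-y)|^2P(x,y)^2\,\mu(dx)\mu(dy).$$

For $i\le N<j$ we have $2\sinh\omega_{ij}\ge\rho_N-\rho_N^{-1}$. By Parseval's identity and (A.1),

$$\frac1N\iint(x_v-y_v)^2P(x,y)^2\,\mu(dx)\mu(dy)=\frac2N\sum_{i\le N<j}X_{ij}^2\le\frac h{\rho_N-\rho_N^{-1}}.$$

Summing over the rows of $T$ proves (3.2).

When $N=1$, the bound on $\det\Gamma_U$ is an equality. For Gaussian $\mu$, formulas (A.2) and (A.3) below show that $X_{ij}=0$ unless $|\omega_{ij}|=\beta$, and that (A.1) is an equality. Since $\rho_1=e^\beta$, equality holds in (3.2). ∎

**Proof of Corollary 3.4.** The function $\phi_1$ is continuous and can be chosen strictly positive, so $\nu_N\ge c\mu/N$. Balls of radius $t$ have $\mu$-measure at most $Ct^d$. Hence any $N$ balls of radius $cN^{-1/d}$ cover at most half of $\mu$. With $T=I_k$, the left side of (3.2) is therefore at least $cN^{-1-2/d}$. ∎

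**Proof of Theorem 3.5.** Differentiating $\gamma_j\phi_j=\mathcal K\phi_j$ gives $\phi_j'=\frac2h\{\gamma_j^{-1}\mathcal K(X\phi_j)-X\phi_j\}$. Thus

$$\langle\phi_i,\phi_j'\rangle=\frac2h(e^{\omega_{ij}}-1)X_{ij}.$$

The function $V'$ grows at most linearly, so it belongs to $L^2(\mu)$ and we may integrate by parts. This gives $(V')_{ij}=\langle\phi_i,\phi_j'\rangle+\langle\phi_i',\phi_j\rangle$. With $D=\partial_v-V'/2$, we obtain

$$(V')_{ij}=\frac4h(\cosh\omega_{ij}-1)X_{ij},\qquad D_{ij}=\frac2h\sinh(\omega_{ij})X_{ij}. \tag{A.2}$$

For $g=x_v$ or $g=V'$, another integration by parts and Parseval's identity give

$$\int g'\phi_i^2\,d\mu=-2\langle g\phi_i,D\phi_i\rangle=\frac4h\sum_j\sinh(\omega_{ij})X_{ij}\,g_{ij}.$$

Sum over $i\le N$ and cancel the terms with $j\le N$. For $i\le N<j$, set $\pi_{ij}=\frac4{hN}\sinh(\omega_{ij})X_{ij}^2\ge0$. The two choices of $g$ yield

$$\sum_{i\le N<j}\pi_{ij}=1,\qquad\sum_{i\le N<j}\pi_{ij}\,\frac4h(\cosh\omega_{ij}-1)=\int V''\,d\nu_N. \tag{A.3}$$

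Every $\omega_{ij}$ in these sums is at least $\log\rho_N$, which proves (3.3).

Under Assumption 3.1, let $w(x)=\mathbb E(s\mid y=x)$. Differentiating the density of $y$ gives

$$\nabla V(x)=\frac{x-w(x)}{\sigma^2},\qquad\nabla w(x)=\frac{\operatorname{Cov}(s\mid y=x)}{\sigma^2}. \tag{A.4}$$

Both $w$ and $\nabla w$ are bounded. So (3.3) applies, and optimizing over $v$ gives (3.4). The conditional law of $s$ is equivalent to its unconditional law. If $s$ is not constant, the conditional covariance is therefore nonzero at every $x$, and $\rho_N<e^\beta$. ∎

### A.2 Proofs for the Closing of the Gaps

Assumption 3.1 is in force in this subsection. We first construct operators that raise or lower $e_i$ by nearly $\beta$, and we find their joint distribution in a short spectral window. We then evaluate the trace of a commutator in two ways. A gap would make this trace small, whereas a nonconstant signal makes it large.

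Define $H$ by $H\phi_i=e_i\phi_i$, and put

$$\Pi_I=\mathbf 1_I(H),\qquad P_E=\Pi_{[0,E]},\qquad N_E=\operatorname{tr}P_E.$$

Limits are taken as $E\to\infty$, and constants do not depend on $E$. Unbounded operators act on finite combinations of the $\phi_i$ and are identified with their matrices. We call $Y$ *banded* if $Y_{ij}=0$ whenever $|\omega_{ij}|$ exceeds some constant.

Write $Y(t)=e^{\mathrm itH}Ye^{-\mathrm itH}$. For a function $f$ on $\mathbb R$, let $f\circ Y$ be the matrix with entries $f(\omega_{ij})Y_{ij}$. If $f$ is a Schwartz function, Fourier inversion gives a Schwartz function $\check f$ with

$$f\circ Y=\int\check f(t)Y(t)\,dt. \tag{A.5}$$

In that case $Y\mapsto f\circ Y$ is bounded in operator norm.

**Lemma A.2.** *We have $N_E\sim(E/\beta)^k/k!$. Moreover, $\big\||x|^pP_E\big\|\le C_pE^{p/2}$ for all $p\ge0$ and $E\ge1$.*

*Proof.* The $\gamma_i$ are the nonzero eigenvalues of $\int\Phi_y\otimes\Phi_y\,\mu(dy)$ on $\mathcal H$, so they increase with the measure. Since $s$ is bounded, for each $\varepsilon\in(0,1)$ the measure $\mu$ lies between constant multiples of $\mathcal N(0,(1-\varepsilon)\sigma^2I_k)$ and $\mathcal N(0,(1+\varepsilon)\sigma^2I_k)$. The first claim follows from Lemma B.1 on letting $\varepsilon\to0$.

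A unit vector $g$ in the range of $P_E$ satisfies $|g(x)|^2\le\|g\|_{\mathcal H}^2\le e^E$. Hence

$$\int|x|^{2p}|g|^2\,d\mu\le(CE)^p+e^E\int_{|x|^2>CE}|x|^{2p}\,d\mu.$$

The last term is bounded when $C$ is large. ∎

For $a=1,\dots,k$, let $X_a$ and $D_a$ be the operators of Section A.1 in the $a$th coordinate direction. Let $W_a$ be multiplication by $w_a$. By (A.2), (A.4) and (3.1),

$$(\cosh\beta-\cosh\omega_{ij})(X_a)_{ij}=\frac h{4\sigma^2}(W_a)_{ij}. \tag{A.6}$$

Put $\kappa=h/(2\sinh\beta)$ and $A_a=(X_a+\kappa D_a)/2$. The unitary map $g\mapsto e^{-V/2}g$ onto $L^2(dx)$ turns $D_a$ into $\partial_a$. So the $A_a$ are the lowering operators of a harmonic oscillator:

$$[A_a,A_b]=0,\qquad[A_a,A_b^*]=\frac\kappa2\delta_{ab},\qquad\sum_aA_a^*A_a=\frac\kappa2L.$$

Here $L$ has a Hermite eigenbasis $\{u_m:m\in\mathbb N_0^k\}$, with eigenvalues $|m|=m_1+\dots+m_k$. These identities hold as quadratic forms on the span of the $\phi_i$, because $X_a\phi_i$ and $D_a\phi_i$ belong to $L^2(\mu)$.

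Fix a smooth real function $\theta$, compactly supported in $(\beta/2,3\beta/2)$, with $\theta(\beta)=1$. Define

$$Z_a=\theta\circ X_a,\qquad B_a=[H,Z_a]+\beta Z_a,\qquad R_a=Z_a-A_a.$$

We call the $Z_a$ and $Z_a^*$ *letters*, and a product of $p$ letters a *word of length $p$*. An operator has *order $p$* if it is a finite sum of products, each consisting of $p$ letters and some bounded banded operators.

**Lemma A.3.**

1. *The operators $B_a$ and $X_a-Z_a-Z_a^*$ are bounded, and $\|R_aP_E\|_2+\|R_a^*P_E\|_2\le CN_E^{1/2}$.*
2. *The commutator of any two letters is bounded and banded.*
3. *Let $M$ have order $p$, and let $I\subset[0,2E]$ be an interval of length $|I|\ge1$. Then*

$$\|M\Pi_I\|\le CE^{p/2},\qquad\|M\Pi_I\|_2^2\le C|I|N_EE^{p-1},\qquad\|M\Pi_I\|_1\le C|I|N_EE^{p/2-1}. \tag{A.7}$$

*The second bound requires $p\ge1$ and the third requires $p\ge2$. The same bounds hold with $\Pi_I$ inserted at any position in the products.*

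*Proof.* (1) The entries of $B_a$ are $(\beta-\omega_{ij})(Z_a)_{ij}$. By (A.6),

$$B_a=f_B\circ W_a,\qquad f_B(\omega)=\frac h{4\sigma^2}\,\frac{(\beta-\omega)\theta(\omega)}{\cosh\beta-\cosh\omega},\qquad c_0:=f_B(\beta)=\frac{h}{4\sigma^2\sinh\beta}>0. \tag{A.8}$$

The function $f_B$ is smooth and compactly supported. Similarly, (A.2) and (A.6) give $X_a-Z_a-Z_a^*=f_X\circ W_a$ and $R_a=f_R\circ W_a$, where

$$f_X(\omega)=\frac h{4\sigma^2}\,\frac{1-\theta(\omega)-\theta(-\omega)}{\cosh\beta-\cosh\omega},\qquad f_R(\omega)=\frac h{4\sigma^2}\,\frac{\theta(\omega)-\frac12(1+\sinh\omega/\sinh\beta)}{\cosh\beta-\cosh\omega}.$$

Both numerators vanish at $\pm\beta$. So $f_X$ is a Schwartz function, while $f_R$ is smooth and bounded with a bounded derivative. Since $W_a$ is bounded, (A.5) gives the operator norm claims. An entrywise comparison with $W_aP_E$ gives the Hilbert–Schmidt claim.

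(2) Let $I=[t_0,t_0+12\beta]$. For $e_j\in I$,

$$f_R(e_j-e_i)=f_R(t_0-e_i)+\int_If_R'(t-e_i)\,\mathbf 1\{t\le e_j\}\,dt.$$

This expresses $R_a\Pi_I$ through products of $W_a$ with bounded diagonal operators. Hence $\|R_a\Pi_I\|\le C$ uniformly in $t_0$, and likewise $\|R_a^*\Pi_I\|\le C$.

Write two letters as $Z=A+R$ and $\tilde Z=\tilde A+\tilde R$, taking adjoints where needed. Then

$$[Z,\tilde Z]=[A,\tilde A]+[Z,\tilde R]+[R,\tilde Z]-[R,\tilde R].$$

Multiply by $\Pi_I$ on both sides. The first term on the right is a constant multiple of $\Pi_I$, and the last is bounded by the preceding paragraph.

For the second term, first note that $[Z,W_b]=[A,W_b]+[R,W_b]$, where $[A,W_b]$ is a constant multiple of a derivative of $w_b$. Thus $\|\Pi_I[Z,W_b]\Pi_I\|\le C$. By (1), $Z(t)=e^{\mp\mathrm i\beta t}Z+O(|t|)$ in operator norm. It follows that

$$\|\Pi_I[Z,W_b(t)]\Pi_I\|\le C(1+|t|).$$

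Because $Z$ is banded, $\Pi_I[Z,\tilde R]\Pi_I$ involves only entries of $\tilde R$ with $|\omega_{ij}|\le14\beta$. We may therefore replace the multiplier of $\tilde R$ by a smooth compactly supported function. Then (A.5) gives $\|\Pi_I[Z,\tilde R]\Pi_I\|\le C$. The third term is treated in the same way.

Finally, the entries of $[Z,\tilde Z]$ vanish for $|\omega_{ij}|>3\beta$. This operator is block tridiagonal with respect to spectral intervals of length $4\beta$, and we have bounded its blocks uniformly. So it is bounded.

(3) By (A.5) and Lemma A.2, each letter satisfies $\|ZP_{3E}\|\le CE^{1/2}$. If $Z_{ij}\ne0$, then $\beta/2<|\omega_{ij}|<3\beta/2$, so some point $t\in(\beta/2)\mathbb Z$ separates $e_i$ from $e_j$. Apply (A.1) with $N=N_t$ at each of the $O(|I|)$ such points near $I$. This gives $\|Z\Pi_I\|_2^2\le C|I|N_E$.

All factors of $M$ are banded, so we may insert between them the projection onto a bounded enlargement of $I$. Estimate zero, one or two letters in Hilbert–Schmidt norm and the remaining factors in operator norm. This gives (A.7). ∎

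For a word $M$, let $M(\zeta)$ be the monomial on $\mathbb C^k$ obtained by replacing $Z_a$ with $\zeta_a$ and $Z_a^*$ with $\bar\zeta_a$. Let $\langle\cdot\rangle_{\mathbb B}$ denote the uniform average over the ball $\mathbb B=\{|\zeta|^2\le\kappa/(2\beta)\}$, and let $\langle\cdot\rangle_{\mathbb S}$ denote the uniform average over its boundary $\mathbb S$.

**Lemma A.4.** *For a word $M$ of length $p$, we have $\operatorname{tr}(P_EM)=N_EE^{p/2}\{\langle M(\zeta)\rangle_{\mathbb B}+o(1)\}$.*

*Proof.* We first compare $P=P_E$ with the oscillator projection $Q=\mathbf 1\{\beta L\le E\}$. Integrate (A.1), with $N=N_t$, over $0\le t\le E$. This gives

$$\sum_{e_i<e_j\le E}\omega_{ij}\sinh(\omega_{ij})(X_a)_{ij}^2\le\frac h4\int_0^EN_t\,dt\sim\frac{hEN_E}{4(k+1)}.$$

By (A.6), for each $\varepsilon>0$ the entries with $|\omega_{ij}-\beta|>\varepsilon$ contribute at most $C_\varepsilon N_E$ to $\|Z_aP\|_2^2$. Therefore

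$$\|Z_aP\|_2^2\le(1+o(1))\frac{\kappa EN_E}{2\beta(k+1)}.$$

By Lemma A.3(1), the same bound holds for $A_a$. Summing over $a$ gives

$$\beta\operatorname{tr}(PL)\le(1+o(1))\frac{k}{k+1}EN_E.$$

Counting lattice points gives $\operatorname{tr}Q\sim N_E$ and $\beta\operatorname{tr}(QL)\sim\frac k{k+1}EN_E$.

Let $d_m=\langle u_m,(P-Q)u_m\rangle$. Then $d_m\le0$ when $\beta|m|\le E$, and $d_m\ge0$ otherwise. Consequently,

$$\sum_m\big|\beta|m|-E\big|\,|d_m|=\operatorname{tr}\{(P-Q)(\beta L-E)\}\le o(EN_E).$$

At most $C\varepsilon N_E$ indices satisfy $|\beta|m|-E|\le\varepsilon E$, and $|d_m|\le1$. Hence

$$\|P-Q\|_2^2=\sum_m|d_m|=o(N_E).$$

Now write

$$PZ_aP-QA_aQ=PZ_a(P-Q)+PR_aQ+(P-Q)A_aQ.$$

Both $\|PZ_a\|$ and $\|A_aQ\|$ are $O(E^{1/2})$. So the left side has Hilbert–Schmidt norm $o((EN_E)^{1/2})$.

In $\operatorname{tr}(PM)$, replace each $Z_a$ by $PZ_aP$, and likewise for adjoints. This affects only the $o(N_E)$ diagonal entries with $E-C\le e_i\le E$. Next replace $PZ_aP$ by $QA_aQ$, one factor at a time. The total error is $o(N_EE^{p/2})$.

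We compute the resulting trace in the basis $\{u_m\}$. It vanishes, as does $\langle M(\zeta)\rangle_{\mathbb B}$, unless $M(\zeta)=\prod_a|\zeta_a|^{2p_a}$ for some integers $p_a$. In that case it is asymptotic to the Riemann sum

$$\sum_{\beta|m|\le E}\ \prod_a(\kappa m_a/2)^{p_a}\sim N_EE^{p/2}\langle M(\zeta)\rangle_{\mathbb B}.\qquad∎$$

We next pass to a short window. Fix a smooth nonincreasing function $\chi_0$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. For $E^{1/4}\le\Delta\le E/4$, put

$$\chi_\Delta(t)=\chi_0\big((t-E)/\Delta\big),\qquad\eta_\Delta=-\chi_\Delta',\qquad\Pi=\Pi_{[E-2\Delta,E+2\Delta]}.$$

For banded $Y$ and $Y'$,

$$\operatorname{tr}\big(\chi_\Delta(H)[Y,Y']\big)=\sum_{i,j}\{\chi_\Delta(e_i)-\chi_\Delta(e_j)\}Y_{ij}Y'_{ji}.$$

Taylor's formula and the Cauchy–Schwarz inequality then give

$$\operatorname{tr}\big(\chi_\Delta(H)[Y,Y']\big)=-\sum_{i,j}\eta_\Delta(e_i)[H,Y]_{ij}Y'_{ji}+O\big(\Delta^{-2}\|\Pi[H,Y]\|_2\|Y'\Pi\|_2\big). \tag{A.9}$$

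We abbreviate $\chi=\chi_\Delta(H)$ and $\eta=\eta_\Delta(H)$ for the choice $\Delta=E^{1/4}$.

**Lemma A.5.** *For a word $M$ of length $p\ge2$, we have $\operatorname{tr}(\eta M)=kN_EE^{p/2-1}\{\langle M(\zeta)\rangle_{\mathbb S}+o(1)\}$.*

*Proof.* Write $M=ZM'$, where $Z$ is a letter, and apply (A.9) with $Y=Z$ and $Y'=M'$. Since $|[H,Z]_{ij}|\le2\beta|Z_{ij}|$, the remainder is $O(\Delta^{-1}N_EE^{p/2-1})$ by (A.7).

The commutator $[H,Z]$ equals $\mp\beta Z$ plus a bounded operator. The bounded operator contributes at most $C\Delta^{-1}\|\Pi\|_2\|M'\Pi\|_2$, and $\|\Pi\|_2^2\le CN_E$. Hence

$$\operatorname{tr}\big(\chi_\Delta(H)[Z,M']\big)=\pm\beta\operatorname{tr}\big(\eta_\Delta(H)M\big)+O(\Delta^{-1/2}N_EE^{p/2-1}).$$

By Lemma A.3(2), $[Z,M']$ has order $p-2$. Fix a small $\varepsilon>0$. For large $E$, at most $C\varepsilon N_E$ eigenvalues of $H$ lie within $\varepsilon E$ of $E$. So the left side changes by at most $C\varepsilon N_EE^{p/2-1}$ when $\Delta$ changes from $E^{1/4}$ to $\varepsilon E$.

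For $\Delta=\varepsilon E$, Lemmas A.2 and A.4 give

$$\operatorname{tr}\big(\eta_\Delta(H)M\big)=-\int\eta_\Delta'(t)\operatorname{tr}(P_tM)\,dt=N_EE^{p/2-1}\big\{(k+p/2)\langle M(\zeta)\rangle_{\mathbb B}+O(\varepsilon)+o(1)\big\}.$$

By homogeneity, $(k+p/2)\langle M(\zeta)\rangle_{\mathbb B}=k\langle M(\zeta)\rangle_{\mathbb S}$. Let $E\to\infty$ and then $\varepsilon\to0$. ∎

The signal enters through its support function,

$$\ell(x)=\max\{x\cdot u:u\in\operatorname{supp}s\}.$$

This function is convex, Lipschitz and positively homogeneous of degree one.

**Lemma A.6.** *Let $M_1$ and $M_2$ be nonempty words of total length $p$. Then*

$$\operatorname{tr}(W_bM_1\eta M_2)=kN_EE^{p/2-1}\big\{\big\langle\partial_b\ell(\zeta+\bar\zeta)M_1(\zeta)M_2(\zeta)\big\rangle_{\mathbb S}+o(1)\big\}.$$

*Proof.* Put $Y_a=Z_a+Z_a^*$. We have the telescoping identity

$$X_{a_1}\cdots X_{a_q}-Y_{a_1}\cdots Y_{a_q}=\sum_{l=1}^qX_{a_1}\cdots X_{a_{l-1}}(X_{a_l}-Y_{a_l})Y_{a_{l+1}}\cdots Y_{a_q}.$$

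After multiplication by $\Pi$ on both sides, this has norm $O(E^{(q-1)/2})$, by Lemmas A.2 and A.3. Moreover $M_1\eta M_2=\Pi M_1\eta M_2\Pi$, and this operator has trace norm $O(N_EE^{p/2-1})$. So Lemma A.5 gives, for every polynomial $g$,

$$\frac{\operatorname{tr}\{g(x/\sqrt E)M_1\eta M_2\}}{kN_EE^{p/2-1}}\longrightarrow\big\langle g(\zeta+\bar\zeta)M_1(\zeta)M_2(\zeta)\big\rangle_{\mathbb S}. \tag{A.10}$$

Let $p_1$ be the length of $M_1$. Define a positive measure $\tau_E$ on $\mathbb R^k$ by

$$\int g\,d\tau_E=\frac{\operatorname{tr}\{g(x/\sqrt E)M_1\eta M_1^*\}}{kN_EE^{p_1-1}}.$$

By (A.10), its moments converge to those of the measure $\tau$ defined by $\int g\,d\tau=\langle g(\zeta+\bar\zeta)|M_1(\zeta)|^2\rangle_{\mathbb S}$. The measure $\tau$ is compactly supported and absolutely continuous. In particular $\tau_E\to\tau$ weakly.

Next, $w=\nabla\Lambda$ for the convex function

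$$\Lambda(x)=\sigma^2\log\mathbb E\exp\{(x\cdot s-|s|^2/2)/\sigma^2\},$$

and $t^{-1}\Lambda(tx)\to\ell(x)$ as $t\to\infty$. By Lemma B.2, $w(\sqrt E\,x_E)\to\nabla\ell(x)$ whenever $x_E\to x$ and $\ell$ is differentiable at $x$. This covers $\tau$-almost every $x$. Since $w$ is bounded and all moments of $\tau_E$ converge, the extended continuous mapping theorem gives

$$\int|w_b(\sqrt E\,x)-g(x)|^2\,\tau_E(dx)\longrightarrow\int|\partial_b\ell-g|^2\,d\tau.$$

The limit can be made arbitrarily small by choosing the polynomial $g$. Finally,

$$\big|\operatorname{tr}\{(W_b-g(x/\sqrt E))M_1\eta M_2\}\big|\le\big\|(W_b-g(x/\sqrt E))M_1\eta^{1/2}\big\|_2\,\|\eta^{1/2}M_2\|_2.$$

By (A.7), the right side is at most $CN_EE^{p/2-1}\{\|\partial_b\ell-g\|_{L^2(\tau)}+o(1)\}$. Replacing $g$ by $\partial_b\ell$ changes the limit in (A.10) by at most $C\|\partial_b\ell-g\|_{L^2(\tau)}$. This proves the lemma. ∎

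Call a word *balanced* if it has equally many starred and unstarred letters. The next lemma is the only place where we use that $k\ge2$ and that the signal is not constant.

**Lemma A.7.** *Suppose that $k\ge2$ and $s$ is not constant. There are indices $a,b$ and a nonempty balanced word $G$ such that*

$$J:=\Big\langle\big\{\zeta_b\,\partial_a\ell(\zeta+\bar\zeta)-\bar\zeta_a\,\partial_b\ell(\zeta+\bar\zeta)\big\}G(\zeta)\Big\rangle_{\mathbb S}\ne0.$$

*Proof.* Define

$$\Psi(\zeta)=\frac1{2\pi}\int_0^{2\pi}\ell(e^{\mathrm it}\zeta+e^{-\mathrm it}\bar\zeta)\,dt,\qquad\mathcal L_{ab}=\zeta_b\,\partial_{\zeta_a}-\bar\zeta_a\,\partial_{\bar\zeta_b}.$$

The vector fields $\mathcal L_{ab}$ span the complexified Lie algebra of $U(k)$, and they commute with the rotations $\zeta\mapsto e^{\mathrm it}\zeta$. Balanced monomials are invariant under these rotations, so $J=\langle G\,\mathcal L_{ab}\Psi\rangle_{\mathbb S}$.

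Suppose that $J=0$ for all $a$, $b$ and $G$. By the Stone–Weierstrass theorem, the nonconstant balanced monomials span a dense subspace of the continuous functions on $\mathbb S$ with this invariance. Hence every $\mathcal L_{ab}\Psi$ vanishes almost everywhere on $\mathbb S$. The Lipschitz function $\Psi$ is then $U(k)$-invariant, and by homogeneity $\Psi(\zeta)=c_1|\zeta|$ for a constant $c_1$.

Average this identity over the real orthogonal group. The function $\ell$ is replaced by $\bar\ell\,|x|$, where $\bar\ell$ is the mean of $\ell$ over the unit sphere of $\mathbb R^k$. Evaluating at $\zeta=(1,0,\dots,0)$ and at $\zeta=(1,\mathrm i,0,\dots,0)/\sqrt2$ gives

$$c_1=\frac4\pi\,\bar\ell\qquad\text{and}\qquad c_1=\sqrt2\,\bar\ell.$$

Thus $\bar\ell=0$. The width $\ell(x)+\ell(-x)$ is continuous and nonnegative and has mean zero, so it vanishes identically. Then $s$ is constant, a contradiction. ∎

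**Proof of Theorem 3.7.** If $s$ is constant, part 1 follows from Lemma B.1. If $k=1$, Lemma A.2 gives $e_N/N\to\beta$, while Theorem 3.5 gives $e_{N+1}-e_N\le\beta$. So $\limsup_N(e_{N+1}-e_N)=\beta$.

For part 2, take $a$, $b$ and $G$ from Lemma A.7. Let $2q$ be the length of $G$, and put $F=Z_a^*Z_b$. We have

$$[H,Z_b]=-\beta Z_b+B_b,\qquad[H,Z_a^*]=\beta Z_a^*-B_a^*.$$

The multiples of $\beta$ cancel in a balanced word. Hence $[H,F]=Z_a^*B_b-B_a^*Z_b$ has order $1$, and $[H,G]$ has order $2q-1$. By Lemma A.3(2), $[F,G]$ has order $2q$.

*Step 1: the trace with a smooth cutoff.* Apply (A.9) with $Y=F$, $Y'=G$ and $\Delta=E^{1/4}$. In the term containing $B_a^*Z_b$, replace $\eta_\Delta(e_i)$ by $\eta_\Delta(e_j)$. The two differ by $O(\Delta^{-2})$ on the band. By (A.7),

$$\operatorname{tr}(\chi[F,G])=\operatorname{tr}(B_a^*Z_b\eta G)-\operatorname{tr}(B_bG\eta Z_a^*)+O(\Delta^{-1}N_EE^{q-1/2}). \tag{A.11}$$

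Put $S=G\eta Z_a^*$. The operator $[H,S]-\beta S$ is a sum of products of order $2q$ with $\eta$ inserted. Since $\|\eta\|\le C/\Delta$, its trace norm is $O(N_EE^{q-1})$ by (A.7).

Recall (A.8). Choose a smooth compactly supported function $f$ such that $f_B(\omega)-c_0=(\omega-\beta)f(\omega)$ on the band of $S$. The $(j,i)$ entry of $[H,S]-\beta S$ is $(\omega_{ij}-\beta)S_{ji}$. Therefore

$$\operatorname{tr}\{(B_b-c_0W_b)S\}=\operatorname{tr}\{(f\circ W_b)([H,S]-\beta S)\}=O(N_EE^{q-1}).$$

The same argument, with $S=Z_b\eta G$, the multiplier $f_B(-\omega)$ and $-\beta$ in place of $\beta$, replaces $B_a^*$ by $c_0W_a$ in (A.11). Lemma A.6 with $p=2q+1$ now gives

$$\operatorname{tr}(\chi[F,G])=c_0kN_EE^{q-1/2}\{J+o(1)\}.$$

*Step 2: the trace with a sharp cutoff.* The operator $\chi-P_E$ has norm at most one and is supported in a spectral interval of length $2\Delta$. By (A.7),

$$\operatorname{tr}\{(\chi-P_E)[F,G]\}=O(\Delta N_EE^{q-1})=o(N_EE^{q-1/2}).$$

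Since $J\ne0$, for all large $E$ we have

$$\big|\operatorname{tr}(P_E[F,G])\big|\ge cN_EE^{q-1/2}. \tag{A.12}$$

*Step 3: the effect of a gap.* Let $N$ be large, and suppose that $\delta=e_{N+1}-e_N>0$. Take $E=e_N$, so that $N_E=N$. Then

$$\operatorname{tr}(P_E[F,G])=\sum_{i\le N<j}(F_{ij}G_{ji}-G_{ij}F_{ji}).$$

Since $F$ and $G$ are banded, each nonzero term has $e_i,e_j\in I=[E-C,E+C]$. Each also has $\omega_{ij}\ge\delta$. Thus $|F_{ij}|\le\delta^{-1}|[H,F]_{ij}|$, and similarly for the other three entries. By the Cauchy–Schwarz inequality and (A.7),

$$\big|\operatorname{tr}(P_E[F,G])\big|\le\frac2{\delta^2}\|[H,F]\Pi_I\|_2\,\|[H,G]\Pi_I\|_2\le\frac{C}{\delta^2}N_EE^{q-1}.$$

Comparison with (A.12) gives $\delta\le CE^{-1/4}$. By Lemma A.2, $E\sim\beta(k!N)^{1/k}$, so $\log\rho_N\le CN^{-1/(4k)}$. Enlarging $C$ covers the remaining values of $N$ and proves part 2. The statements about the rule follow from parts 1 and 2 and Theorem 3.5. ∎

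### A.3 Proof for the Empirical Rule

**Proof of Corollary 3.8.** The kernel is locally Lipschitz in $h$, uniformly in its arguments. By Lemma B.3 and Weyl's inequality,

$$\max_{i\le n}|\lambda_i-\gamma_i|=o_{\mathbb P}(n^{-1/3}).$$

Theorem 3.5 gives $\gamma_{i+1}\ge e^{-\beta}\gamma_i$. Therefore $\lambda_i/\lambda_{i+1}-\rho_i=o_{\mathbb P}(1)$, uniformly over the indices with $\lambda_i\ge n^{-1/3}$. Each fixed index belongs to this set with probability tending to one.

In case 2 of Theorem 3.7, $\inf_i|\rho_i-\alpha|>0$ and only finitely many $\rho_i$ exceed $\alpha$. In case 1, infinitely many exceed $\alpha$. Both conclusions follow. ∎

## Appendix B. Auxiliary Results

**Lemma B.1.** *For $\mu=\mathcal N(u,\sigma^2I_k)$, the eigenvalues of $\mathcal K$ are $(1-e^{-\beta})^ke^{-\beta(m_1+\dots+m_k)}$, $m\in\mathbb N_0^k$, with $\beta$ as in (3.1).*

*Proof.* See [17, §4.3.1] for $k=1$, and take tensor products. ∎

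**Lemma B.2.** *Let differentiable convex functions $f_n$ on $\mathbb R^k$ converge pointwise to a finite function $f$. If $f$ is differentiable at $x$ and $x_n\to x$, then $\nabla f_n(x_n)\to\nabla f(x)$.*

*Proof.* See [18, Theorem 24.5]. ∎

**Lemma B.3.** *For i.i.d. observations from $\mu$ and the fixed bandwidth $h_n=h$, we have $\max_{i\le n}|\lambda_i-\gamma_i|=O_{\mathbb P}(n^{-1/2})$.*

*Proof.* See [19, Theorem 7 and Proposition 10]. ∎
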